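# Networked Multi-Virus Spread with a Shared Resource: Short Proofs of Persistence and Coexistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main endemic results of Janson, Gracy, Paré, Sandberg and Johansson for competing viruses that spread over strongly connected networks with a shared resource. The results are: i) a single virus above the epidemic threshold has a unique endemic equilibrium, which is stable and attracts every non-zero initial state; and ii) two such viruses have a coexisting equilibrium if each can invade the endemic equilibrium of the other. Both existence claims follow from one application of Brouwer's theorem, which produces an equilibrium that no virus can invade. Uniqueness and stability follow from one linear equation for the error. The proofs need no Lyapunov function, monotone-systems theory, index theory or genericity assumption. The original coexistence theorem also bounds the sum of the two contamination levels by one. We show that this bound is false in general, and prove it when the two viruses have the same normalized contamination rates.

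## I. Introduction

Many pathogens spread both through direct contact and through something that a population shares, such as a water supply. The susceptible-infected-water-susceptible (SIWS) model [3] adds such a resource to the networked susceptible-infected-susceptible (SIS) model of Lajmanovich and Yorke [2]. Janson et al. [1] extended it to competing viruses. Their main results are a global stability theorem for one virus [1, Theorem 3] and, built on it, a coexistence theorem for two [1, Theorem 5].

Coexistence has been established in several ways. In [1], Brouwer's theorem is applied to a rational map on a box that avoids the boundary equilibria. Constructing the box requires monotonicity estimates and suitably scaled Perron vectors, and is done separately for one and for two viruses. For SIS models, later work uses monotone dynamical systems [7], [8] or, for generic parameters, the Poincaré–Hopf theorem [9]. The work closest to ours is that of Gracy et al. [10], who derive coexistence of three viruses from the existence of a *saturated*, that is, uninvadable, equilibrium. This strategy goes back to Hofbauer's index theorem [11]; see also [12]. We adopt the strategy, but replace the index theorem by a proof of a few lines.

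Global stability for one virus is usually proved with Lyapunov functions [1], [2], [4], [5], or deduced from the theory of monotone systems [13]. Closest to our argument is [6], which treats a discrete-time SIS model. There, a linear comparison handles initial states lying entirely above or below the equilibrium, while general initial states require a Lyapunov function and LaSalle's principle.

### Paper Contributions

(i) We show that the model always has a saturated equilibrium, for any number of viruses; see Proposition 1. The proof perturbs a map by an amount that vanishes where the desired condition holds. This device is borrowed from Nash [14], and it removes the need for a degree computation or a limit.

(ii) We prove [1, Theorem 3] in full; see Theorem 1. The error equation that we use also appears in [1]. What we add is that one linear comparison, used twice, settles all non-zero initial states.

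(iii) We deduce [1, Theorem 5] in a few lines; see Theorem 2. One printed inequality has to be corrected, as Proposition 2 shows. Everything else is proved under the original hypotheses.

The exclusion result [1, Theorem 6] follows as a by-product; see Theorem 3. No result of [1] is used in the proofs.

### Paper Outline

Section II recalls the model, and Section III collects the tools. Sections IV and V treat persistence and coexistence, and Section VI concludes. The proofs of the main results are in the Appendix.

### Notations

Let $[n]=\{1,\dots,n\}$. For vectors or matrices, $a\ge b$ is meant entrywise, $a>b$ means $a\geq b$ and $a\ne b$, and $a\gg b$ means strict inequality in every entry. Absolute values and minima of vectors are taken entrywise. For a square matrix $M$, $\rho(M)$ is the spectral radius and $s(M)$ is the largest real part of an eigenvalue. The matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if $s(M)<0$.

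## II. Problem Formulation

### A. The multi-virus SIWS model

There are $n$ population nodes and $m$ viruses. The state of virus $k$ is $y^k=(p^k,z^k)\in\mathbb R^{n+1}$, where $p_i^k$ is the infected fraction of node $i$ and $z^k$ is the contamination level of the resource. Let $y=(y^1,\dots,y^m)$, $X(v)=\operatorname{diag}(v_1,\dots,v_n,0)$, and

$$
B_w^k=\begin{bmatrix}B^k&b^k\\ \delta_w^kc^k&0\end{bmatrix},\qquad D_w^k=\operatorname{diag}(\delta_1^k,\dots,\delta_n^k,\delta_w^k),
$$

where $b^k$ is a column vector and $c^k$ is a row vector. The model of [1] is

$$
\dot y^k=A^k(y)y^k,\qquad A^k(y)=-D_w^k+\Big(I-\sum_{l=1}^mX(y^l)\Big)B_w^k. \tag{1}
$$

In terms of the susceptible fractions $u_i=1-\sum_l p_i^l$, it reads

$$
\dot p_i^k=-\delta_i^kp_i^k+u_i(B_w^ky^k)_i,\qquad \dot z^k=\delta_w^k(c^kp^k-z^k). \tag{2}
$$

The domain is $\mathcal D=\{y: p^k\in[0,1]^n,\ z^k\ge0\text{ for all }k\}$. When $m=1$ we omit the superscripts.

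An equilibrium is *coexisting* if at least two of the $y^k$ are non-zero. It is *saturated* if $s(A^k(y))\le 0$ for every $k\in[m]$.

### B. Problem Statements

(i) For $m=1$, when is there a unique endemic (non-zero) equilibrium that attracts all of $\mathcal D\setminus\{\mathbf 0\}$?

(ii) For $m=2$, when is there a coexisting equilibrium?

(iii) For $m=2$, when is there none?

### C. Positivity assumptions

**Assumption 1.** For all $i\in[n]$ and $k\in[m]$, we have $\delta_i^k>0$ and $\delta_w^k>0$, the entries of $B^k$, $b^k$ and $c^k$ are nonnegative, and $c^k\mathbf 1=1$.

The normalization $c^k\mathbf 1=1$ is part of the definition of $c^k$ in [1].

## III. Preliminaries

Besides Brouwer's theorem, the continuity of $\rho$, and basic facts on differential equations, we use three standard properties of matrices; see [15] for the first two.

**(F1)** If $P\ge0$, $v\gg\mathbf 0$ and $Pv\ll rv$, then $\rho(P)<r$.

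**(F2)** If $M$ is irreducible and Metzler, then $e^M\gg0$, and $w^TM=s(M)w^T$ for some $w\gg\mathbf 0$. Multiplying by $w^T$ shows that, for $v\gg\mathbf 0$, $Mv<\mathbf 0$ implies $s(M)<0$, and $Mv>\mathbf 0$ implies $s(M)>0$.

**(F3)** If $M(t)$ is continuous and Metzler, and $M(t)\le\bar M$ for $t\ge t_0$, then the transition matrix of $\dot x=M(t)x$ satisfies $0\le\Phi(t,t_0)\le e^{(t-t_0)\bar M}$ for $t\ge t_0$. To see this, add a multiple of $I$ that makes both matrices nonnegative on $[t_0,t]$, and compare the Picard series term by term.

The next lemma is the source of all the equilibria in this paper.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R_+^N$ be compact and convex, and let it contain a point $q\gg\mathbf 0$. Let $P(y)$ be a nonnegative matrix depending continuously on $y\in\mathcal K$, with $P(y)y\in\mathcal K$. Then some $y\in\mathcal K$ satisfies $P(y)y=y$ and $\rho(P(y))\le1$.*

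*Proof:* Let $r(y)=\max\{1,\rho(P(y))\}$. By convexity, the continuous map

$$
y\mapsto \frac1{r(y)}P(y)y+\Big(1-\frac1{r(y)}\Big)q
$$

sends $\mathcal K$ into itself. At a fixed point $y$, with $r=r(y)$, we have $ry=P(y)y+(r-1)q$. If $r>1$, then $y\gg\mathbf 0$ and $P(y)y\ll ry$, so (F1) gives $\rho(P(y))<r=\rho(P(y))$. Hence $r=1$, which yields both claims. $\square$

Applying Lemma 1 to an Euler step of (1) gives the following result.

**Proposition 1.** *Under Assumption 1, system (1) has a saturated equilibrium in $\mathcal D$.*

*Proof:* See Appendix. $\square$

We also record the elementary bounds on equilibria.

**Lemma 2.** *Under Assumption 1, every equilibrium $y\in\mathcal D$ satisfies $\sum_kp^k\ll\mathbf 1$ and $z^k=c^kp^k<1$. If $B_w^k$ is irreducible, then $A^k(y)$ is irreducible and Metzler, and either $y^k=\mathbf 0$ or $y^k\gg\mathbf 0$.*

*Proof:* If $u_i\le0$, then (2) gives $p_i^k=0$ for all $k$, so $u_i=1$, a contradiction. Thus all $u_i$ are positive, and the claims on $p^k$, $z^k$ and $A^k(y)$ follow. For the last claim, apply (F2) to $y^k=e^{A^k(y)}y^k$. $\square$

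## IV. Persistence of a virus

**Theorem 1** ([1, Theorem 3]). *Consider (1) under Assumption 1 with $m=1$. Let $B_w$ be irreducible and $s(B_w-D_w)>0$. Then $\mathcal D$ contains exactly one non-zero equilibrium $\tilde y$. It satisfies $\mathbf 0\ll\tilde y\ll\mathbf 1$, it is stable, and every solution starting in $\mathcal D\setminus\{\mathbf 0\}$ converges to it exponentially fast.*

*Proof:* See Appendix. $\square$

Theorem 1 answers question (i). The constants in the exponential estimate may depend on the initial state.

## V. Coexistence of viruses

Let $m=2$, and suppose that $B_w^k$ is irreducible and $s(B_w^k-D_w^k)>0$ for $k=1,2$. By the existence and uniqueness parts of Theorem 1, the equilibria in $\mathcal D$ that are not coexisting are exactly

$$
(\mathbf 0,\mathbf 0),\qquad(\tilde y^1,\mathbf 0),\qquad(\mathbf 0,\tilde y^2), \tag{3}
$$

where $\tilde y^k$ is the endemic equilibrium of virus $k$ alone.

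**Theorem 2** ([1, Theorem 5], with the resource bound corrected). *Consider (1) under Assumption 1 with $m=2$. Let $B_w^k$ be irreducible and $s(B_w^k-D_w^k)>0$ for $k=1,2$. If*

$$
s\big(-D_w^1+(I-X(\tilde y^2))B_w^1\big)>0,\qquad s\big(-D_w^2+(I-X(\tilde y^1))B_w^2\big)>0, \tag{4}
$$

*then there is an equilibrium $(\hat y^1,\hat y^2)\in\mathcal D$ with $\mathbf 0\ll\hat y^k\ll\mathbf 1$ for $k=1,2$, and $\hat p^1+\hat p^2\ll\mathbf 1$. If also $c^1=c^2$, then $\hat y^1+\hat y^2\ll\mathbf 1$.*

*Proof:* See Appendix. $\square$

Theorem 2 answers question (ii).

**Remark 1** (Epidemiological Interpretation). At an equilibrium where virus $k$ is absent, $s(A^k(y))$ is its growth rate upon introduction. Proposition 1 says that some equilibrium resists every invader. If all equilibria that lack a virus can be invaded, the resistant one must contain all the viruses. This reasoning, used in [10] for three viruses without a resource, applies here to any $m$.

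In [1, Theorem 5], the bound $\hat y^1+\hat y^2\le\mathbf 1$ is asserted without assuming $c^1=c^2$. Its first $n$ entries are covered by Theorem 2. Its last entry can fail.

**Proposition 2.** *Let $n=m=2$, $D_w^1=D_w^2=I$, and*

$$
B_w^1=\begin{bmatrix}0&3&3\\0&1&1\\1&0&0\end{bmatrix},\qquad B_w^2=\begin{bmatrix}1&0&1\\3&0&3\\0&1&0\end{bmatrix}.
$$

*Then Assumption 1 holds, both $B_w^k$ are irreducible with $s(B_w^k-D_w^k)>0$, and (4) holds. However, the only coexisting equilibrium in $\mathcal D$ has $\hat z^1+\hat z^2=9/8$.*

*Proof:* See Appendix. $\square$

The error originates in the proof of [1, Lemma 6], which infers $\sum_k\delta_w^k(1-z^k)\le0$ from $\sum_kz^k\ge1$. It does not affect the existence of a coexisting equilibrium.

Finally, the same tools answer question (iii). For SIS models, see also [7].

**Theorem 3** ([1, Theorem 6]). *Consider (1) under Assumption 1 with $m=2$. Let $B_w^k$ be irreducible and $s(B_w^k-D_w^k)>0$ for $k=1,2$. If $(D_w^1)^{-1}B_w^1>(D_w^2)^{-1}B_w^2$, then (3) lists all equilibria in $\mathcal D$. Of these, $(\tilde y^1,\mathbf 0)$ is locally exponentially stable and the other two are unstable.*

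*Proof:* See Appendix. $\square$

## VI. Conclusions

The endemic results of [1] reduce to two observations. A saturated equilibrium always exists, so there is no need to steer a fixed-point argument away from the boundary. The single-virus error obeys a linear Metzler equation, so there is no need for a Lyapunov function. These arguments do not address the uniqueness or stability of coexisting equilibria.

## References

[1] A. Janson, S. Gracy, P. E. Paré, H. Sandberg, and K. H. Johansson, "Networked multi-virus spread with a shared resource: Analysis and mitigation strategies," arXiv:2011.07569, 2020.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[3] J. Liu, P. E. Paré, E. Du, and Z. Sun, "A networked SIS disease dynamics model with a waterborne pathogen," *Proc. American Control Conference*, 2019.

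[4] A. Fall, A. Iggidr, G. Sallet, and J. J. Tewa, "Epidemiological models and Lyapunov functions," *Math. Model. Nat. Phenom.*, vol. 2, 2007.

[5] A. Khanafer, T. Başar, and B. Gharesifard, "Stability of epidemic models over directed graphs: A positive systems approach," *Automatica*, vol. 74, 2016.

[6] F. Liu, S. Cui, X. Li, and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," arXiv:2001.07451, 2020.

[7] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," arXiv:2111.07507, 2021.

[8] V. Doshi, S. Mallick, and D. Y. Eun, "Convergence of bi-virus epidemic models with non-linear rates on networks: A monotone dynamical systems approach," arXiv:2210.05083, 2022.

[9] B. D. O. Anderson and M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044, 2022.

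[10] S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, "Towards understanding the endemic behavior of a competitive tri-virus SIS networked model," arXiv:2303.16457, 2023.

[11] J. Hofbauer, "An index theorem for dissipative semiflows," *Rocky Mountain J. Math.*, vol. 20, 1990.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[13] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[14] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## Appendix

### Proof of Proposition 1

The set $\mathcal K=\{y\ge\mathbf 0: u_i\ge0,\ z^k\le1\text{ for all }i,k\}\subset\mathcal D$ is compact and convex, and it contains $\mathbf 1/m$. Let

$$
P(y)=I+h\operatorname{diag}\big(A^1(y),\dots,A^m(y)\big),
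$$

where $h>0$ is so small that $hD_w^k\le I$ for all $k$ and $h\sum_kB_w^k\mathbf 1\le\mathbf 1$. For $y\in\mathcal K$ we have $P(y)\ge0$. By (2), the step $y\mapsto P(y)y$ replaces $u_i$ and $z^k$ by

$$
u_i\Big(1-h\sum_k(B_w^ky^k)_i\Big)+h\sum_k\delta_i^kp_i^k\ge0,\qquad (1-h\delta_w^k)z^k+h\delta_w^kc^kp^k\le1 .
$$

Hence $P(y)y\in\mathcal K$, and Lemma 1 gives an equilibrium $y$ with $\rho(P(y))\le1$. Every eigenvalue $\lambda$ of every $A^k(y)$ then satisfies $|1+h\lambda|\le1$, so $\operatorname{Re}\lambda\le0$. $\square$

### Proof of Theorem 1

*Part 1 – Proof of existence.* The origin is not saturated, because $A(\mathbf 0)=B_w-D_w$. Proposition 1 therefore gives a non-zero equilibrium $\tilde y$, and Lemma 2 gives $\mathbf 0\ll\tilde y\ll\mathbf 1$.

*Part 2 – Proof of uniqueness.* Let $L=A(\tilde y)$ and $H(v)=L-X(B_wv)$. These matrices are irreducible and Metzler. Since $L\tilde y=\mathbf 0$ and $X(a)b=X(b)a$,

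$$
A(y)y=Ly-X(y-\tilde y)B_wy=H(y)(y-\tilde y). \tag{5}
$$

If $v\gg\mathbf 0$, then $B_wv\gg\mathbf 0$, so $H(v)\tilde y=-X(B_wv)\tilde y<\mathbf 0$. Thus, by (F2),

$$
H(v)\text{ is Hurwitz for every }v\gg\mathbf 0. \tag{6}
$$

Any non-zero equilibrium $y\in\mathcal D$ satisfies $y\gg\mathbf 0$ by Lemma 2. Hence $H(y)$ is invertible, and (5) gives $y=\tilde y$.

*Part 3 – Proof of asymptotic stability.* By (2), the vector field does not point outward on any face of the box $[0,1]^n\times[0,R]$ when $R\ge1$. Solutions starting in $\mathcal D$ therefore exist and remain in $\mathcal D$ for all $t\ge0$.

By (5), the error $x=\tilde y-y$ solves $\dot x=H(y(t))x$, and $H(y(t))\le L$. So (F3) gives $0\le\Phi(t,0)\le e^{tL}$. Since $e^{tL}\tilde y=\tilde y$, the bound $|x(0)|\le\epsilon\tilde y$ implies $|x(t)|\le\epsilon\tilde y$ for all $t\ge0$. This proves stability.

Now let $y(0)\ne\mathbf 0$, and put $v=\min\{y(0),\tilde y\}>\mathbf 0$. The vector $\tilde y-v$ is nonnegative and bounds $x(0)$ from above, so

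$$
x(t)\le e^{tL}(\tilde y-v)=\tilde y-e^{tL}v,\qquad\text{that is,}\qquad y(t)\ge e^{tL}v .
$$

By (F2), $e^Lv\ge\kappa\tilde y$ for some $\kappa>0$. For $t\ge1$ it follows that $y(t)\ge e^{(t-1)L}\kappa\tilde y=\kappa\tilde y$, and hence $H(y(t))\le H(\kappa\tilde y)$. A second application of (F3) gives

$$
|x(t)|\le e^{(t-1)H(\kappa\tilde y)}\,|x(1)|,\qquad t\ge1,
$$

which decays exponentially by (6). $\square$

### Proof of Theorem 2

By hypothesis, $s(A^1(\mathbf 0,\mathbf 0))$, $s(A^2(\tilde y^1,\mathbf 0))$ and $s(A^1(\mathbf 0,\tilde y^2))$ are positive. So none of the equilibria (3) is saturated, and the equilibrium given by Proposition 1 must be coexisting. Lemma 2 supplies the bounds. If $c^1=c^2$, it also gives $\hat z^1+\hat z^2=c^1(\hat p^1+\hat p^2)<1$. $\square$

### Proof of Proposition 2

Assumption 1 and irreducibility hold by inspection. Since $(B_w^k-I)\mathbf 1>\mathbf 0$, (F2) gives $s(B_w^k-I)>0$. With $\sigma_k=p_1^k+p_2^k$, the equilibrium equations are

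$$
p^1=\sigma_1(3u_1,u_2),\qquad p^2=\sigma_2(u_1,3u_2),\qquad z^1=p_1^1,\qquad z^2=p_2^2. \tag{7}
$$

At $(\tilde y^1,\mathbf 0)$ they give $3u_1+u_2=1$ and $u_1=(1+3\sigma_1)^{-1}<(1+\sigma_1)^{-1}=u_2$. Hence $\lambda=u_1+3u_2>1$, and $v=(u_1,3u_2,3u_2)\gg\mathbf 0$ satisfies

$$
A^2(\tilde y^1,\mathbf 0)\,v=(\lambda-1)(u_1,3u_2,0)>\mathbf 0 .
$$

By (F2), the second inequality in (4) holds. The first follows by exchanging the two nodes and the two viruses.

At a coexisting equilibrium, (7) gives $3u_1+u_2=u_1+3u_2=1$, so $u_1=u_2=1/4$. Then $p^1+p^2=(3/4,3/4)$ forces $\sigma_1=\sigma_2=3/4$. Therefore $\hat y^1=(9,3,9)/16$ and $\hat y^2=(3,9,9)/16$, and these vectors do solve (7). $\square$

### Proof of Theorem 3

Let $y\in\mathcal D$ be an equilibrium. By Lemma 2, $I-X(y^1)-X(y^2)$ is a positive diagonal matrix, so the hypothesis gives

$$
(D_w^1)^{-1}A^1(y)>(D_w^2)^{-1}A^2(y).
$$

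If $y^1\ne\mathbf 0$, multiplying by $y^1\gg\mathbf 0$ gives $A^2(y)y^1<\mathbf 0$. Then $A^2(y)$ is Hurwitz by (F2), and so $y^2=\mathbf 0$. Thus (3) lists all equilibria, and $A^2(\tilde y^1,\mathbf 0)$ is Hurwitz. Likewise, at $y=(\mathbf 0,\tilde y^2)$, multiplying by $\tilde y^2$ gives $s(A^1(\mathbf 0,\tilde y^2))>0$.

At an equilibrium with $y^k=\mathbf 0$, the Jacobian is block triangular and has $A^k(y)$ as a diagonal block. Hence $(\mathbf 0,\mathbf 0)$ and $(\mathbf 0,\tilde y^2)$ are unstable. At $(\tilde y^1,\mathbf 0)$, identity (5) for virus 1 shows that the other diagonal block is $H(\tilde y^1)$, which is Hurwitz by (6). So this equilibrium is locally exponentially stable. $\square$
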